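# A Linear Program on Which the Method of Centers Fails Despite Order $\theta^2m$ Newton Steps per Update

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of centers raises a lower bound $z$ on the objective $q$ by a fraction $\theta$ of $q(x)-z$ and then takes Newton steps towards the new analytic center. For convex quadratic programs with $m$ constraints, Mehrotra and Sun use $\theta$ of order $1/\sqrt m$ and one step per update. For $\theta\le\bar\theta<1$, it is known that $O(1+\theta^2m)$ steps with exact line search suffice. We show that a budget of this order can fail to give convergence at all. There is $c_0=c_0(\bar\theta)>0$ such that, whenever $14\le K\le c_0\theta^2m$, the method with $K$ such steps per update converges to a nonoptimal vertex of a linear program with three variables and $m$ constraints, some of them repeated. The data are integers, the polytope is bounded, and the starting point is the exact analytic center for a specially chosen real initial bound.

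**Key Words:** analytic center, method of centers, Newton's method, exact line search, long steps, nonconvergence.

## 1. Introduction

Our setting is the convex quadratic program

$$(QP)\qquad \text{maximize } q(x)\quad\text{subject to } x\in P=\{x\mid a_i^Tx\ge b_i,\ i=1,\dots,m\},$$

where $q$ is a concave quadratic and $P$ is bounded with nonempty interior. Let $z^*$ be the optimal value. For $z<z^*$, the analytic center $\omega(z)$ maximizes

$$F(x,z)=m\ln(q(x)-z)+\sum_{i=1}^m\ln(a_i^Tx-b_i).$$

Huard's method of centers [6] alternates between raising $z$ and computing a center. Renegar [12] made it polynomial for linear programs, and Mehrotra and Sun [9] did so for (QP). The algorithm of [9] takes one Newton step of fixed length and then replaces $z$ by $z+\theta(q(x)-z)$, where $\theta=.001/\sqrt m$. Its authors present this as a compromise between large updates with costly centering and small updates with cheap centering. For practical use they suggest a line search.

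The update uses the current iterate and keeps it strictly inside the level set. Hence the algorithm is well defined for every $\theta<1$ and every number $K$ of Newton steps per update, however poor the centering. We ask how large $\theta$ may be for a given $K$ when the line searches are exact.

The analysis of den Hertog, Roos and Terlaky [3,4] shows that $K=O(1+\theta^2m)$ steps restore proximity to the center, if $\theta$ is bounded away from one. One might expect fewer steps merely to weaken the complexity bound. We prove that for $14\le K\le c_0\theta^2m$ the method can converge to the wrong point. For $\theta=1/2$, even a number of steps proportional to $m$ after each of infinitely many updates may be too few. For $14\le K\le m$, the critical size of the update is therefore of order $\sqrt{K/m}$.

Earlier lower bounds concern slow progress. Powell [11] showed that Karmarkar's algorithm can need a number of iterations proportional to $m$, because it follows the sides of a polygon. Todd and Ye [13] obtained a cube-root bound for long-step primal-dual methods. The examples in [1,5] have long and winding central paths. Nonconvergence is known for other interior methods. Mascarenhas [8] proved it for affine scaling with step fraction $.999$, and Wächter and Biegler [15] for a class of methods on a nonconvex problem. To our knowledge, no published example shows nonconvergence of the method of centers with repeated exact Newton line searches.

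We borrow the slow walk along a polygon from [11], the use of redundant constraints from [5], and the idea of a recurrent orbit at a degenerate vertex from [8]. The projective coordinates are in the spirit of [2,14]. The new ingredient is a way to make the walk recur. Each update forces the next line search to overshoot, which sends the iterate back to the beginning of the polygon at a smaller scale.

Section 2 defines the linear program and describes its potential function. Section 3 states the main theorem and derives it from four lemmas. Section 4 contains the analysis, and Section 5 constructs the starting center.

## 2. The Polytope and Its Potential Function

Fix $\bar\theta\in(0,1)$. We first choose a large integer $R$ and then a small $c_0>0$. Assume $0<\theta\le\bar\theta$ and $14\le K\le c_0\theta^2m$.

In the construction and its analysis, constants in $O,\Omega,\Theta$ depend only on $\bar\theta$, and $\Theta(\cdot)$ denotes a positive quantity. The symbol $o(1)$ denotes a quantity that tends to zero with $c_0$ for fixed $R$, uniformly in everything else. Such terms can be absorbed in $O(1/R)$. Put

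$$W=\lfloor\theta^2m/R^4\rfloor,\qquad N=K-1 .$$

Then $N=o(W)$.

**Lemma 2.1** For every $r\ge1$ there are rationals $0=t_0<\dots<t_r=1$ such that consecutive gaps have ratio $\Theta(1)$, the two end gaps are $\Theta(1)$, all gaps are $\Omega(1/r)$, and $\sum_{j\ne i}1/(t_i-t_j)=O(r)$ for every $i$.

The proof is in Section 4. In the plane with coordinates $\xi=(\xi_1,\xi_2)$, let $U_0=(0,1.6)$ and $U_i=(10^{i-13},\,1.6-i/10)$ for $1\le i\le11$. Take the following $N$ lines.

1. The eleven lines $U_{i-1}U_i$.
2. The line $\xi_2=1/2+\xi_1/6$.
3. A horizontal line that cuts off the corner between $U_{10}U_{11}$ and the line in item 2, creating an edge of rational length $\Theta(W^{-7/8})$.
4. $K-14$ lines that round the corner $U_2$. Consider the parabola with vertical axis that touches $U_1U_2$ and $U_2U_3$ at abscissae $.5\cdot10^{-11}$ and $1.5\cdot10^{-11}$. Take its tangents at abscissae $(.5+t_i)10^{-11}$ for $0<i<r$, where $r=K-13$.

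Write the lines as $\xi_2=L_j(\xi_1)$, with slopes $\mu_1<\dots<\mu_N$, and set $\sigma_j=\xi_2-L_j(\xi_1)$. They bound an unbounded polygon. Edges $k$ and $k+1$ meet at *corner* $k$, whose abscissa is below $.01$.

Let $\delta_k=\mu_{k+1}-\mu_k$. Let $\ell_k$ be the horizontal length of edge $k$, with the convention $\ell_1=\ell_N=1$, and let $\bar\ell_k=\min(\ell_k,\ell_{k+1})$. Two tangents of a parabola meet midway between their abscissae of contact, so Lemma 2.1 gives

$$\delta_{k+1}=\Theta(\delta_k),\qquad 1/\ell_k=o(W),\qquad \bar\ell_k=\Theta(\ell_{k+1})\ \text{ for }k\le N-2. \tag{2.1}$$

All slopes are $O(1)$, and $\mu_k\mu_{k+1}\ge0$. The numbers $\delta_1,\delta_{N-2},\delta_{N-1}$ are $\Theta(1)$.

Let $\phi(\xi)=\ln\xi_1-\xi_1+4\ln\xi_2$. On edge $j<N$ with $\xi_1>0$, and at the left end of edge $j=N$,

$$\partial_1\phi+\mu_j\partial_2\phi\ge10. \tag{2.2}$$

Indeed, on $U_{i-1}U_i$ the left side is at least $10^{13-i}(1-8/9)-1$. On the edges in item 4 it is at least $10^{11}(2/3-4/11.7)-1$. In the remaining cases it is at least $99$.

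The next lemma, proved in Section 4, controls the other edges near a corner.

**Lemma 2.2** Suppose $0\le\sigma_k,\sigma_{k+1}\le R^9\delta_k/W$. Then $\xi$ is within $o(\bar\ell_k)$ of corner $k$. For every edge $j\ne k,k+1$ we have $\sigma_j>0$, $|\mu_k-\mu_j|=\Omega(\delta_k)$ and $(\mu_{k+1}-\mu_j)/(\mu_k-\mu_j)=\Theta(1)$. The numbers $\pi_j=(\mu_k-\mu_j)/\sigma_j$ satisfy $|\pi_j|\ge1$. Summing over these edges,

$$\sum\pi_j=o(W),\qquad \sum\delta_k/\sigma_j=o(W),\qquad\sum\pi_j^2=O(W/\bar\ell_k).$$

We now define the linear program. Its variables are $x=(x_0,x_1,x_2)$ and its objective is $q(x)=-x_0$. Let $\theta'$ be a rational within a factor $1+R^{-2}$ of $\theta(1-\theta)/(2-\theta)$, and write

$$\xi=(x_1,x_2)/x_0,\qquad \chi=(1/x_0-1)/\theta'.$$

The constraints are $x_0\sigma\ge0$ for the functions $\sigma$ in the table. Each product $x_0\sigma$ is an affine function of $x$ with rational coefficients, which we may scale to integers.

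| $\sigma$ | Number of copies |
|---|---|
| $\sigma_1,\dots,\sigma_N$ | one each |
| $\xi_1$ | $W$ |
| $\xi_2$ | $4W$ |
| $\sigma_A=1+R\chi-8(\xi_2-1)+2(\xi_1-1)/R$ | $W$ |
| $\sigma_B=1+2R\chi+4(\xi_2-1)$ | $W$ |
| $\sigma_C=1-(W/m)(\xi_1-\xi_2/R^2)$ | $m-7W-N$ |

We call $A$ and $B$ the *caps*. All other constraints are homogeneous in $x$.

**Lemma 2.3** The feasible set $P$ is bounded, the origin is a vertex, and $z^*=\Omega(\theta/R^5)>0=q(0)$.

**Proof:** The caps hold strictly at the origin, and the other constraints have rank three. So the origin is a vertex. A recession direction $x$ satisfies $x_1,x_2\ge0$ and

$$x_2\ge \frac{x_0}2+\frac{x_1}6,\qquad x_0\ge\frac Wm\Big(x_1-\frac{x_2}{R^2}\Big),\qquad 8x_2\le\frac{2x_1}R-\Big(\frac R{\theta'}-9+\frac2R\Big)x_0 .$$

If $x_0\ge0$, the first and third inequalities force $x=0$. If $x_0<0$, the second gives $x_1<x_2/R^2$ and $|x_0|\le Wx_2/(mR^2)$, which contradicts the third. Hence $P$ is bounded.

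Finally, the point with $x_1=0$, $x_2=R/(8\theta')$ and $x_0=-Wx_2/(mR^2)$ is feasible, since every $L_j(0)$ is positive. Its objective value is $\Theta(\theta/R^5)$. (Q.E.D.)

For fixed $z<0$ we use the coordinates $(\gamma,\xi)$ on $x_0>0$, where

$$\gamma=\frac{q(x)-z}{x_0},\qquad\text{so that}\qquad x_0=\frac{|z|}{1+\gamma}.$$

This change of coordinates is projective. It maps segments to segments, and every $\sigma$ in the table is affine in $(\gamma,\xi)$. An update of $z$ multiplies $\gamma$ by $1-\theta$ and leaves $\xi$ and $\chi$ unchanged.

Number the constraints $\sigma_1,\dots,\sigma_m$ with the edges first, and put $\sigma_i=\gamma$ for $m<i\le2m$. Up to a constant,

$$F=m\ln\gamma-2m\ln(1+\gamma)+\sum_{i\le m}\ln\sigma_i. \tag{2.3}$$

For tangent vectors $h,h'$ define

$$D_i(h)=\partial_h\ln(x_0\sigma_i)=\frac{\partial_h\sigma_i}{\sigma_i}-\frac{h_\gamma}{1+\gamma},\qquad G(h,h')=\sum_{i\le2m}D_i(h)D_i(h').$$

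The Newton direction $p$, computed in the original variables, is characterized by

$$G(p,h)=\partial_hF=\sum_{i\le2m}D_i(h)\qquad\text{for all }h. \tag{2.4}$$

The original slacks are affine and $F$ is strictly concave in $x$. Hence, along a segment with direction $h$, each $D_i(h)$ keeps its sign, and a zero of $\partial_hF$ is the maximizer of $F$ on the line.

**Lemma 2.4** Let $\eta_\gamma<1$ and $d_i=\partial_\eta\ln\sigma_i$. Then $p$ is a positive multiple of $\eta$ if

$$\sum_{i\le m}(1-d_i)\nabla_\xi\ln\sigma_i=0, \tag{2.5}$$

$$\eta_\gamma=\gamma(1-\gamma)+\frac{\gamma^2}m\sum_{i\le m}\big[d_i+(1+\gamma)(1-d_i)\partial_\gamma\ln\sigma_i\big]. \tag{2.6}$$

**Proof:** These equations say that $\sum_{i\le2m}(1-d_i)D_i(h)=0$ for the three coordinate vectors $h$. With $a=1-\eta_\gamma/(1+\gamma)>0$ we have $1-D_i(\eta/a)=(1-d_i)/a$. Thus $\eta/a$ solves (2.4). (Q.E.D.)

Near $\gamma=1$ we rescale the first coordinate by

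$$\gamma=1+\beta\zeta,\qquad\beta=\sqrt{2W/m}=\Theta(\theta/R^2),\qquad\text{and we put } g=\partial_\zeta F .$$

The norm $|h|$ refers to the coordinates $(\zeta,\xi_1,\xi_2)$. Let $X$ be the rectangle $10^{-15}(1-\bar\theta)\le\xi_1\le4$, $.4\le\xi_2\le2$. We say that the caps are *far* if $\chi\ge1/4$.

**Lemma 2.5** Let $\xi\in X$ and $\gamma=\Theta(1)$, and let the caps be far. Then each cap has $\nabla_\xi\ln\sigma=O(1/R)$ and $\partial_\gamma\ln\sigma=O(1/\theta)$. At feasible interior points,

$$\nabla_\xi F=W\nabla\phi+O\Big(\frac WR\Big)+\sum_{j\le N}\frac{\nabla\sigma_j}{\sigma_j},\qquad \partial_\gamma F=\frac{m(1-\gamma)}{\gamma(1+\gamma)}+O\Big(\frac W\theta\Big). \tag{2.7}$$

If also $|\zeta|\le4$, then

$$g=-W\big(\zeta+O(1/R)\big),\qquad\partial_hg=-W\big(h_\zeta+O(|h|/R)\big), \tag{2.8}$$

$$\sum_{i>N}D_i(h)D_i(h')=W\Big(h_\zeta h'_\zeta+\frac{h_1h_1'}{\xi_1^2}+\frac{4h_2h_2'}{\xi_2^2}+O\Big(\frac{|h||h'|}R\Big)\Big). \tag{2.9}$$

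**Proof:** Both caps are $\Theta(R\chi)$, and $\partial_\gamma\chi=(\chi+1/\theta')/(1+\gamma)$. This gives the first assertion. The copies of $\sigma_C$ contribute $(-W,0)+O(W/R^2)$ to $\nabla_\xi F$, so (2.7) follows from (2.3).

Next, $g$ equals $-2W\zeta/(\gamma(1+\gamma))$ plus the cap terms. The first and second derivatives of the logarithm of a cap in $(\zeta,\xi)$ are $O(1/R)$. This proves (2.8).

In (2.9), the objective and the copies of $\sigma_C$ each contribute $m\beta^2h_\zeta h'_\zeta/4=Wh_\zeta h'_\zeta/2$, up to the stated error. The copies of $\xi_1$ and $\xi_2$ give the other two terms, and the caps lie within the error. (Q.E.D.)

## 3. Development of the Counterexample

**Algorithm 3.1**

> Input: $\theta$, $K$, $z^0<z^*$ and $x^0=\omega(z^0)$.
>
> **For** $k=0,1,2,\dots$ **do**:
>
> 1. Set $z^{k+1}\leftarrow z^k+\theta(q(x^k)-z^k)$ and $x\leftarrow x^k$.
> 2. Repeat $K$ times: compute the Newton direction $p$ of $F(\cdot,z^{k+1})$ at $x$, and move $x$ to the maximizer of this function on the ray $x+\tau p$, $\tau\ge0$.
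> 3. Set $x^{k+1}\leftarrow x$.

The following sufficient condition is known up to its constants [3,4]. We include a proof for comparison.

**Proposition 3.2** If $K\ge11\big(\theta\sqrt m+\theta^2m/(2-2\theta)\big)$, then on every (QP) Algorithm 3.1 satisfies $z^*-z^{k+1}\le(1-\theta/6)(z^*-z^k)$.

**Proof:** Let $\omega=\omega(z)$, $f(x,z)=F(\omega,z)-F(x,z)$ and $a=(q(x)-z)/(q(\omega)-z)$. Let $u_i$ be the ratio of the $i$th slack at $x$ to that at $\omega$. Stationarity of $\omega$ and concavity of $q$ give $m(a-1)+\sum(u_i-1)\le0$. Hence $a\le2$ on $P$, and $f\ge m(a-1-\ln a)$. The latter implies $1-a\le\sqrt{2f/m}$.

For the updated bound $z^+$, joint concavity of $F$ gives $\max F(\cdot,z^+)\le F(\omega,z)-m\theta a$. So, if $f(x,z)\le1/5$,

$$f(x,z^+)\le f(x,z)-m\theta a-m\ln(1-\theta)\le\tfrac15+\theta\sqrt m+\theta^2m/(2-2\theta).$$

The function $-F$ is self-concordant. If its Newton decrement is $d$, a line search gains at least $d-\ln(1+d)$, and $f\le-d-\ln(1-d)$ when $d<1$ [10, §4.1]. While $f>1/5$ we thus have $d>1/2$ and gain more than $1/11$. Therefore $K$ steps restore $f\le1/5$. At each update $a\ge1/3$ and $z^*-z\le2(q(\omega)-z)$, which gives the rate. (Q.E.D.)

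Our main result is a converse.

**Theorem 3.3** For every $\bar\theta\in(0,1)$ there is $c_0>0$ with the following property. Let $0<\theta\le\bar\theta$ and $14\le K\le c_0\theta^2m$. There are a linear program with three variables, $m$ constraints, integer data and a bounded full-dimensional feasible set, and a real number $z^0$, such that Algorithm 3.1 converges to a nonoptimal vertex. Moreover,

$$z^*-q(x^k)\ge c_0\theta\,(z^*-z^0)\qquad\text{for all }k.$$

The mechanism is as follows. After an update, the gain from moving $\gamma$ back towards $1$ dominates the line search. It carries $\xi$ across the polygon to edge $1$, although $\phi$ decreases. The next $N$ steps follow the $N$ edges, one each. The short horizontal edge deflects the last step slightly away from the boundary, so that the crossing can happen again.

The coordinate $\zeta$ is unstable during the walk. We control it through a parameter $\lambda$ that determines $z^0$. As long as the Newton directions are nonzero, each iterate is a continuous function of $\lambda$. Its restriction to a closed interval is called a *family*. A continuous function *sweeps* $[a,b]$ if its range contains $[a,b]$. It then maps some closed subinterval exactly onto $[a,b]$.

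Put $\rho=10^{11}\xi_1$, so that line $1$ is $\xi_2=1.6-\rho$ and corner $1$ has $\rho=.1$. Let

$$\rho_0=(1-\bar\theta)/25,\qquad \Lambda=\min\big(\sqrt W,\ \tfrac12W\min_k\ell_k\big).$$

By (2.1), $1/\Lambda=o(1)$. We distinguish three kinds of families.

* A family has **landed** if the caps are far, $\sigma_1=\Theta(R^{-4}/W)$, $1-\theta\le\gamma\le1-\theta/20$, and the range of $\rho$ is $[\rho_0,.08]$.

* A family is **at corner $k$** if $g$ sweeps $[-\Lambda,\Lambda]$ and every member satisfies
$$|\zeta|\le.1,\qquad R^{-5}\le W\sigma_k/\delta_k\le R^9,\qquad R^{-1}\le W\sigma_{k+1}/\delta_k\le R.$$
In addition, each member ends a line search whose direction $h$, scaled so that $h_1=1$, has the following properties.
  * If $k=1$, then $|h|=O(R^2)$, $h_2=\mu_1+o(1)$ and $D_1(h)=\Theta(1)$. In this case we also require $\sigma_1=\Theta(R^{-4}/W)$.
  * If $k\ge2$, then $h$ *follows edge $k$*, meaning that $h_1=1$, $|h_\zeta|\le1$ and $|h_2-\mu_k|\le\delta_{k-1}/R$. Also $0<D_k(h)\le2/\ell_k$.
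  * If $k=N-1$, then moreover $D_k(h)\ge W^{7/10}$.

* A family has **returned** if $|\zeta|\le3$, $W^{-1/3}\le\sigma_N\le W^{-1/9}$, and the range of $\xi_1$ is $[2.1,2.9]$.

In the last two cases we also require the caps to be far throughout $|\zeta|\le4$. This is automatic between a landing and the next update, because $\chi$ increases with $\gamma$ and $4\beta<\theta/20$.

In each of the next four lemmas, the conclusion holds on a suitable closed subinterval of parameters. The proofs are in Sections 4 and 5.

**Lemma 3.4** There is a continuous choice of $z^0\in(-3,0)$ for $\lambda\in[5,7]$ such that the centers $\omega(z^0)$ have landed after one update and one Newton step.

**Lemma 3.5** One Newton step takes a landed family to corner $1$.

**Lemma 3.6** One Newton step takes a family at corner $k\le N-2$ to corner $k+1$, and a family at corner $N-1$ to a returned family.

**Lemma 3.7** An update and one Newton step take a returned family to a landed family.

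**Proof of Theorem 3.3** Use the program of Section 2. It has interior points by Lemma 3.4. By Lemmas 3.4–3.6, on some interval the first Newton step lands, step $k+1$ reaches corner $k$, and step $N+1=K$ returns. Lemma 3.7 starts the same sequence in the next iteration. The definition of a returned family contains no unspecified constants, so the argument repeats indefinitely. We obtain nested nonempty closed intervals, and we choose $\lambda$ in their intersection.

Each iteration begins, after its update, with $\gamma=1-\theta+O(\theta/R)$ and ends with $\gamma=1+O(\beta)$. Since $x_0=|z|/(1+\gamma)$, it divides $x_0$ by at least $1+\theta/3$. Meanwhile $x_0>0$ and $\xi\in X$. Hence $x^k\to0$ and $q(x^k)<0$. Lemma 2.3 and $z^0>-3$ give the remaining assertions when $c_0$ is small. (Q.E.D.)

**Corollary 3.8** Let $14\le K\le m$ and $\theta\le\bar\theta$. Suppose that $q(x^k)\to z^*$ on every (QP) with $m$ constraints and for every $z^0$. Then $\theta=O(\sqrt{K/m})$, and the iterations needed to halve $z^*-z$ contain $\Omega(\sqrt{Km})$ Newton steps. A suitable $\theta$ attains both orders.

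**Proof:** Theorem 3.3 gives $K>c_0\theta^2m$. Since $z^*-z^{k+1}\ge(1-\theta)(z^*-z^k)$, halving takes $\Omega(1/\theta)$ iterations. Proposition 3.2 gives the last assertion. (Q.E.D.)

Within this class of methods, the cost of $O(\sqrt m)$ steps per halving obtained in [9] cannot be lowered by taking more Newton steps and larger updates. It is attained only with $K=O(1)$ and $\theta=\Theta(1/\sqrt m)$.

The theorem has limits. It does not cover $K\le13$, and in particular the single step of [9]. The constant $c_0$ is extremely small, and the arithmetic and line searches are exact. We do not claim failure for a rational $z^0$ or on an open set of starting values. Nor does the theorem restrict long-step methods that recenter by other means, such as that of Jiang, Kyng and Zöcklein [7].

## 4. Analysis

The results appear here in the order in which they are needed. A number in brackets refers to the earlier statement.

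**Lemma 4.1 [Lemma 2.1]** Nodes with the stated properties exist for every $r\ge1$.

**Proof:** For $r\le3$ use equal gaps. Otherwise let $M$ be the largest integer with $2M+2J\le r$, where $J=\lceil\log_2(1+\sqrt M)\rceil$. Take the inner and outer nodes

$$\pm\big(1-\sqrt{i/M}\big)\quad(0\le i\le M),\qquad\pm\big(1+(2^j-1)/\sqrt M\big)\quad(1\le j\le J).$$

They define between $r-3$ and $r$ gaps. Bisect the last gap until there are $r$. The total length and the end gaps are $\Theta(1)$, consecutive gaps are comparable, and all gaps are $\Omega(1/M)$.

There are $O(J)$ nodes outside $[-1,1]$, each at distance $\Omega(M^{-1/2})$ from all other nodes. They contribute $O(J\sqrt M)=O(M)$ to any of the sums. At one of these nodes, the inner nodes contribute $O\big(\sum_{i\le M}\sqrt M/(1+\sqrt i)\big)=O(M)$.

It remains to sum over the inner nodes at an inner node $t_i$. The density $\nu(t)=2M\max(0,1-|t|)$ has mass one between consecutive inner nodes. By monotonicity on each side of $t_i$, the sum differs by $O(M)$ from

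$$\int\frac{\nu(t)}{t_i-t}\,dt,\qquad\text{taken over }|t-t_i|\le2,\ t\notin(t_{i-1},t_{i+1}).$$

Since $\nu$ is $2M$-Lipschitz, replacing $\nu(t)$ by $\nu(t_i)$ changes the integral by $O(M)$. What remains is $\nu(t_i)$ times the logarithm of a ratio of consecutive gaps, which is $O(M)$. Finally, rescale to $[0,1]$ and move the nodes slightly to make them rational. (Q.E.D.)

**Lemma 4.2 [Lemma 2.2]** The stated estimates hold when $0\le\sigma_k,\sigma_{k+1}\le R^9\delta_k/W$.

**Proof:** The assertions about slopes follow from (2.1). Suppose first that $\xi$ is corner $k$. Then $|1/\pi_j|$ is the horizontal distance to the intersection of lines $j$ and $k$, so $|\pi_j|\ge100$. Convexity gives $\sigma_j\ge(\mu_k-\mu_j)\ell_k$ for $j<k$ and $\sigma_j\ge(\mu_j-\mu_{k+1})\ell_{k+1}$ for $j>k+1$. Hence $\pi_j=O(1/\bar\ell_k)$.

Suppose the corner is formed by the tangents with nodes $t_i,t_{i+1}$, where $0\le i<r$. For the tangent with another node $t$, the quantities $\sigma_j$, $\pi_j$ and $\delta_k/\sigma_j$ are fixed positive multiples of

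$$(t_i-t)(t_{i+1}-t),\qquad\frac1{t_{i+1}-t},\qquad\frac1{t_i-t}-\frac1{t_{i+1}-t},$$

respectively. By Lemma 2.1, these tangents contribute $O(N)$ to the first two sums. Since $\pi_j^2=O(1/\sigma_j)$ and $\delta_k=\Theta(\bar\ell_k)$, they contribute $O(N/\bar\ell_k)$ to the third.

For all other pairs of a corner and a line we have $\sigma_j=\Omega(1)$, with one exception at each end of the horizontal edge, where $\sigma_j=\Theta(\ell_{N-1})$. As $N+1/\bar\ell_k=o(W)$, the three estimates hold at every corner.

A general $\xi$ differs from the corner by $(\sigma_k-\sigma_{k+1})/\delta_k=O(R^9/W)$ in abscissa, and it lies at height $\sigma_k$ above line $k$. Thus $1/\pi_j$ changes by $O(R^9/W)=o(\bar\ell_k)$. Each $\sigma_j$ changes by a factor $1+o(1)$, and $\sum\pi_j$ changes by $O\big(R^9W^{-1}\sum\pi_j^2\big)=o(W)$. (Q.E.D.)

The next lemma describes a crossing of the polygon. It is used for both Lemma 3.7 and Lemma 3.4.

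**Lemma 4.3** Suppose a family has $\xi\in X$, $\sigma_j=\Omega(1)$ for $j<N$, $\sigma_N\ge W^{-1/3}$ and $\gamma=1-\theta+O(\theta/R)$. Let its Newton rays be $(\gamma,\xi)+\tau\eta$, with $\eta_\xi=O(1)$ and $\eta_\gamma=\theta(1-\theta)+O(\theta/R)$. Assume that:

(a) each ray meets $\sigma_1=0$ at some $\tau\in[.4,.92]$, and the value of $\rho$ there sweeps $[0,.09]$;

(b) as long as $\xi\in X$, the caps are positive on the ray, have logarithmic derivatives $O(R)$, and are far for $\tau\ge.3$.

Then the line search produces a landed family on a subinterval.

**Proof:** Restrict the parameter so that the value of $\rho$ in (a) has range $[\rho_0/2,.09]$. Up to the meeting point we then have $\xi\in X$ and $1-\gamma\ge\theta/20$. We also have $\sigma_j=\Omega(1)$ for $1<j<N$ and $\sigma_N\ge W^{-1/3}$, since these bounds hold at both ends.

The first two terms of (2.3) have total derivative $\Theta(m\theta^2)=\Theta(R^4W)$ along the ray. All other terms except $\ln\sigma_1$ contribute $O(RW)$. Hence

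$$\partial_\eta F=\Theta(R^4W)-\Theta(1)/\sigma_1 .$$

The search stops where $\sigma_1=\Theta(R^{-4}/W)$, which is within $o(1)$ of the meeting point. There $\gamma\ge1-\theta$, the caps are far, and $\rho$ sweeps $[\rho_0,.08]$. (Q.E.D.)

**Lemma 4.4 [Lemma 3.7]** After an update and one step, a returned family has landed.

**Proof:** The update gives $\gamma=1-\theta+O(\theta/R^2)$. Divide (2.5) by $W$ and (2.6) by $\theta$, and take $(\eta_\gamma/\theta,\eta_1,\eta_2)$ as unknowns. The edges contribute $O((N+W^{2/3})/W)=o(1)$ to the coefficients. By Lemma 2.5 and $W/(m\theta^2)\le R^{-4}$, the system differs by $O(1/R)$ in each coefficient from

$$\nabla\phi+\nabla^2\phi\,\eta_\xi=0,\qquad\eta_\gamma/\theta=\gamma(1-\gamma)/\theta.$$

Thus $\eta_\gamma=\theta(1-\theta)+O(\theta/R)$ and $\eta_\xi=(\xi_1(1-\xi_1),\xi_2)+O(1/R)$.

Since $\xi_2=(3+\xi_1)/6+o(1)$, the ray reaches the vertical axis, up to errors $O(1/R)$, at

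$$\tau=\frac1{\xi_1-1}\in[.52,.91],\qquad\text{at height }\ \frac{\xi_1(3+\xi_1)}{6(\xi_1-1)}.$$

The height exceeds $1.62$ for $\xi_1=2.1$ and is below $1.502$ for $\xi_1=2.9$. Replacing the axis by line $1$ changes these numbers by less than $10^{-9}$. This proves (a) of Lemma 4.3. Condition (b) holds because the caps are far and $\gamma$ increases along the ray. (Q.E.D.)

**Lemma 4.5 [Lemma 3.5]** After one step, a landed family is at corner $1$.

**Proof:** On line $1$, the function $\phi$ equals $\psi(\rho)=\ln\rho-10^{-11}\rho+4\ln(1.6-\rho)$ up to a constant. Take $(\eta_\gamma/\theta,\eta_1,d_1)$ as unknowns, so that $\eta_2=\mu_1\eta_1+\sigma_1d_1$. We use three equations:

* equation (2.6), divided by $\theta$;
* the component of (2.5) along $(1,\mu_1)$, divided by $W$, in which edge $1$ does not appear;
* the $\xi_2$-component of (2.5), multiplied by $\sigma_1$.

As in Lemma 4.4, and since $W\sigma_1=O(R^{-4})$, they form an $O(1/R)$ perturbation of a diagonal system. With $\eta_\rho=10^{11}\eta_1$, its solution is

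$$\eta_\gamma=\gamma(1-\gamma)+O(\theta/R),\qquad\eta_\rho=\psi'/|\psi''|+O(1/R),\qquad d_1=1+O(1/R).$$

The quotient $\psi'/|\psi''|$ is $\Theta(1)$, is at most $\rho$, and exceeds $.06$ at $\rho=.08$. The ray therefore runs along edge $1$ and meets line $2$ at a bounded time $\tau_*$. For $\tau<\tau_*$, (2.2) and (2.7) give

$$\partial_\eta F=(\eta_\gamma/\beta)\,g+\Theta(W)-\Theta(1)/\sigma_2,\qquad\eta_\gamma/\beta=\Theta(R^2). \tag{4.1}$$

If the step starts at $\rho=.08$, then $\tau_*<.4$. So $1-\gamma=\Omega(\theta)$ at its end, and $g=\Omega(R^2W)$ by (2.7).

If it starts at $\rho=\rho_0$, then $\tau_*\ge1.4/(1-\bar\theta)$. At $\tau=1.2/(1-\bar\theta)$ we have $\gamma-1=\Omega(\theta)$, which makes (4.1) negative. The search stops earlier, with $\sigma_2=\Omega(1)$, and (4.1) then gives $g=-\Theta(W/R^2)$.

We may thus restrict the parameter so that the final value of $g$ has range $[-\sqrt W,\sqrt W]$. Then (4.1) gives $\sigma_2=\Theta(1/W)$, and (2.7) gives $\zeta=O(1/R)$. The slack $\sigma_1$ has grown by the bounded factor $1+\tau d_1$.

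The direction $h=\eta/\eta_1$ has $|h|=O(R^2)$ and $h_2=\mu_1+o(1)$. Writing $\gamma$ for its initial value, at the end of the step we have

$$D_1(\eta)=\frac{d_1(1+\gamma)-\eta_\gamma}{(1+\tau d_1)(1+\gamma+\tau\eta_\gamma)}=\Theta(1).$$

(Q.E.D.)

For the remaining steps we need one more estimate. Suppose that the hypothesis of Lemma 2.2 holds, that $|\zeta|\le.1$, and that $h$ follows edge $k$ or edge $k+1$. Then (2.2), (2.7), (2.8) and Lemma 2.2 give

$$\partial_hF=\Theta(W)+D_k(h)+D_{k+1}(h),\qquad D_j(h)=\Theta(1)\,\pi_j\ \text{ for the other edges}. \tag{4.2}$$

**Lemma 4.6** Let a family be at corner $k$. On a subinterval, its Newton direction is a positive multiple of a vector $h'$ that follows edge $k+1$, and the range of $h'_\zeta$ is $[-1,1]$. There $g=o(\Lambda)$, and $d=D_{k+1}(h')$ satisfies $0<d\le R^7/\bar\ell_k$. Moreover, $d=\Omega(W^{3/4}/R)$ if $k=N-2$, and $d=\Omega(W^{7/10}/R^{10})$ if $k=N-1$.

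**Proof:** *The component $p_\zeta$.* In this part, $C$ denotes positive constants that may depend on $R$. Let $e$ be the unit vector in the direction of $\zeta$. For $v$ with $v_\zeta=0$ put $[v]=|v_1|+|v_2-\mu_kv_1|/\delta_k$, so that $|v|=O([v])$. Edges $k$ and $k+1$ alone give $G(v,v)\ge W^2[v]^2/C$. Lemmas 2.2 and 2.5 give

$$|\partial_vF|+|G(e,v)|\le CW[v].$$

For the second term we used that $D_j(e)=-\beta/(1+\gamma)$ is the same for all edges.

Write $p=p_\zeta e+v$. Testing (2.4) with $v$ gives $W[v]\le C(1+|p_\zeta|)$. Testing it with $e$ gives $G(e,e)p_\zeta=g-G(e,v)$, where $G(e,e)=W(1+O(1/R))$ and $|g|\le W$. Hence

$$|p_1|\le C/W,\qquad|G(e,e)p_\zeta-g|\le C. \tag{4.3}$$

*The plane containing $p$.* The preceding line search was exact, so its direction $h$ satisfies $G(h,p)=\partial_hF=0$.

Fix $\kappa\in[-1,1]$. For $0\le d\le R^7/\bar\ell_k$, define $h'$ by $h'_\zeta=\kappa$, $h'_1=1$ and $D_{k+1}(h')=d$. Then

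$$h_2'-\mu_{k+1}=\sigma_{k+1}(d+O(\beta))=o(\delta_k), \tag{4.4}$$

so $h'$ follows edge $k+1$. Write

$$G(h,h')=D_{k+1}(h)\,d+T,\qquad T=\sum_{i\ne k+1}D_i(h)D_i(h').$$

The bounds on the two slacks give

$$W/(2R)\le-D_{k+1}(h)\le2RW,\qquad W/(2R^9)\le D_k(h')\le2R^5W.$$

We claim that $0<T=O(R^5W/\bar\ell_k)$. For $k\ge2$, split $T$ into three positive parts.

* Edge $k$ contributes $O(R^5W/\ell_k)$.
* Each remaining edge contributes $\Theta(\pi_j^2)$ by (4.2), for a total of $O(W/\bar\ell_k)$.
* The terms $i>N$ contribute $\Theta(W)$ by (2.9), because $|h_\zeta h'_\zeta|\le1$, $\xi_1<.02$ and $\mu_k\mu_{k+1}\ge0$.

For $k=1$, edge $1$ contributes $\Theta(R^4W)$ and all other terms contribute $O(R^2W)$. This proves the claim.

Thus $G(h,h')$ is positive at $d=0$ and negative at $d=R^7/\bar\ell_k$. It vanishes in between, at a vector $h'(\kappa)$, and $\partial_{h'(\kappa)}F>0$ by (4.2). In particular $p\ne0$. The vectors $h'(\pm1)$ span the plane $G(h,\cdot)=0$, so a vector in this plane is determined by its first two coordinates.

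*Choice of the subinterval.* The function $p_\zeta/(|p_\zeta|+|p_1|)$ is therefore continuous in $\lambda$. By (4.3), it exceeds $1/2$ where $g=\Lambda$ and is below $-1/2$ where $g=-\Lambda$. Restrict to a subinterval on which its range is $[-1/2,1/2]$.

There $p=p_1h'(\kappa)$ with $|\kappa|\le1$. Testing (2.4) with $h'(\kappa)$ shows that $p_1>0$. Hence $\kappa$ has range $[-1,1]$, and (4.3) gives $|g|\le C=o(\Lambda)$.

Finally, $d\ge T/(2RW)$. For $k=N-2$, edge $N$ alone contributes $\Theta(\ell_{N-1}^{-2})=\Theta(W^{7/4})$ to $T$. For $k=N-1$, edge $k$ contributes at least $W^{17/10}/(2R^9)$. These give the two lower bounds. (Q.E.D.)

**Lemma 4.7 [Lemma 3.6]** After one step, a family at corner $k$ is at corner $k+1$, or has returned if $k=N-1$.

**Proof:** Take the subinterval and the direction $h'$ of Lemma 4.6, and put $\kappa=h'_\zeta$. Initially $\zeta=O(1/R)$, by (2.8). A move by $\tau h'$ multiplies $\sigma_{k+1}$ by $1+\tau d'$, where $d'=d+O(\beta)$. At the new point,

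$$0<D_{k+1}(h')=\frac{d'}{1+\tau d'}+O(\beta). \tag{4.5}$$

*Case $k\le N-2$.* For $\tau\le2\ell_{k+1}$, the factor $1+\tau d'$ lies between $1/2$ and $O(R^7)$, by (2.1). Hence $R^{-5}\le W\sigma_{k+1}/\delta_{k+1}\le R^9$.

The slack $\sigma_{k+2}$ decreases at the rate $(1+o(1))\delta_{k+1}$. Consider the points of the ray with $R^{-1}\le W\sigma_{k+2}/\delta_{k+1}\le R$. They satisfy the hypothesis of Lemma 2.2 at corner $k+1$, so they are feasible. They have $\tau=(1+o(1))\ell_{k+1}$ and $|\zeta|\le.1$. By (4.5), $D_{k+1}(h')\le2/\ell_{k+1}=o(W)$ at these points, and (4.2) becomes

$$\partial_{h'}F=\Theta(W)-(1+o(1))\,\delta_{k+1}/\sigma_{k+2}.$$

This changes sign among the points considered, so the search stops at one of them.

By (2.8), the final value of $g$ is $o(\Lambda)-W\tau(\kappa+O(1/R))$. As $\kappa$ ranges over $[-1,1]$, it sweeps $[-\Lambda,\Lambda]$. If $k=N-2$, then (4.5) and Lemma 4.6 also give $D_{N-1}(h')=\Omega(W^{3/4}/R^8)\ge W^{7/10}$. The family is therefore at corner $k+1$.

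*Case $k=N-1$.* By (4.4) and Lemma 4.6, the difference $h_2'-\mu_N$ lies between $\Omega(W^{-3/10}/R^{11})$ and $O(R^8W^{-1/8})$. On the part of the ray with $2\le\xi_1\le3.5$ we thus have $W^{-1/3}\le\sigma_N\le W^{-1/9}$ and $\sigma_j=\Omega(1)$ for $j<N$. We also have $\zeta=\kappa\tau+O(1/R)$ with $\xi_1-.01\le\tau\le\xi_1$. On this part, (2.7) and (2.8) give

$$\frac1W\partial_{h'}F=\frac1{\xi_1}-1+\frac4{3+\xi_1}-\kappa^2\tau+O(1/R).$$

This is negative at $\xi_1=3.5$ for every $\kappa$. It is positive at $\xi_1=2.9$ when $\kappa=0$, and negative at $\xi_1=2.1$ when $\kappa=1$. The final abscissa therefore sweeps $[2.1,2.9]$, and on a subinterval the family has returned. (Q.E.D.)

## 5. The Initial Center

It remains to prove Lemma 3.4. The caps balance $\nabla\phi$ near $\xi=(1,1)$ at the start, and the first step makes them far.

For $\lambda\in[5,7]$, fix $x_0$ by $\chi=\lambda/R^2$ and maximize $W^{-1}\sum_{i\le m}\ln\sigma_i$ over $\xi$. This function is concave. Its gradient at $(1,1)$ is $O(1/R)$, and its Hessian is at most $-I/2$ nearby. So the maximizer is $(1,1)+O(1/R)$. Stationarity in $\xi_2$ reads

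$$4/\xi_2-8/\sigma_A+4/\sigma_B=O(R^{-2}).$$

The terms of order $\lambda/R$ cancel, and the left side equals $-84(\xi_2-1)+O(R^{-2})$. Hence $\xi_2=1+O(R^{-2})$ and

$$\sigma_A=1+\lambda/R+O(R^{-2}),\qquad\sigma_B=1+2\lambda/R+O(R^{-2}). \tag{5.1}$$

Define $\gamma$ and $z^0$ by

$$\frac1\gamma=1-\frac Wm\Big(\chi+\frac1{\theta'}\Big)\Big(\frac R{\sigma_A}+\frac{2R}{\sigma_B}\Big),\qquad z^0=-(1+\gamma)x_0 .$$

By (2.3), the first equation says that $\partial_\gamma F=0$. The point is thus exactly $\omega(z^0)$. It depends continuously on $\lambda$, and $\gamma=1+O(\theta/R^3)$, so $-3<z^0<0$.

After the update, $\gamma=1-\theta+O(\theta/R^3)$ and $\nabla_\xi F$ is still zero. In Lemma 2.4 take as unknowns $\eta_1$, $\eta_2$ and $\eta_\chi=\partial_\eta\chi$. The choice of $\theta'$ gives

$$\eta_\gamma=\theta(1-\theta)(1+O(R^{-2}))\,\eta_\chi.$$

After division of (2.6) by $\theta$, its sum has coefficients $O(WR^2/(m\theta^2))=O(R^{-2})$. Up to $O(1/R)$ in each coefficient, the system (2.5)–(2.6) is therefore

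$$\eta_1+2\eta_\chi=0,\qquad84\eta_2+8R(\sigma_B^{-2}-\sigma_A^{-2})\eta_\chi=0,\qquad\eta_\chi=1.$$

By (5.1), its solution has $\eta_\chi=1+O(1/R)$ and $\eta_\xi=(-2,\,4\lambda/21)+O(1/R)$.

Up to errors of $10^{-9}+O(1/R)$, the ray meets line $1$ at $\tau=1/2$, where $\rho=.6-2\lambda/21$. This value sweeps $[0,.09]$ as $\lambda$ ranges over $[5,7]$. Along the ray both caps increase at the rate $\Theta(R)$, and $\chi\ge1/4$ for $\tau\ge.3$. All edge slacks are initially $\Omega(1)$. Lemma 4.3 now proves Lemma 3.4. (Q.E.D.)
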